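# The Weakest Kernel Condition for Riccati Convergence and Stabilization in Indefinite Stochastic LQ Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Itô systems with indefinite weights, Riccati convergence has been derived from a solution $\hat P$ of a linear matrix inequality (LMI) that satisfies a kernel condition: inputs in the kernel of the shifted control weight $R_{\hat P}$ must not act on the system. We find the weakest replacement that involves only $R_{\hat P}$ and the input matrices $B,D_1,\dots,D_d$. It is the *span condition* $Bu\in\operatorname{span}\{D_1u,\dots,D_du\}$ for all $u\in\operatorname{Ker}R_{\hat P}$. Under this condition the generalized differential Riccati equation is solvable before the terminal time and continuous up to it. If the system is also mean-square stabilizable, the solution converges, the greatest LMI solution solves the generalized algebraic Riccati equation, and bounded stabilizing gains approach the optimal cost. Conversely, for every choice of input matrices and semidefinite control weight that violates the condition, we construct a stable system for which all these conclusions fail. For one Brownian motion we also find the weakest such condition for finite-horizon optimal controls to exist. There the original kernel condition is optimal, apart from one exceptional case.

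**Keywords:** indefinite stochastic LQ control; generalized Riccati equation; kernel condition; convergence; stabilization.

## 1 Introduction

Linear quadratic (LQ) theory, as developed by Kalman [1] and extended to Itô systems by Wonham [2], charges a positive price for every input. Chen, Li and Zhou [3] showed that control-dependent noise can supply this price, so that the control weight may be indefinite. What matters is the shifted weight $R_P=R+D'PD$. When it is singular, one is led to the generalized differential and algebraic Riccati equations (GDRE and GARE), which contain a pseudo-inverse [4]. LMI methods and long-time behavior were developed in [5,6] for positive definite $R_P$.

Li, Qi and Zhang [7] allowed a singular shifted weight. They start from an LMI solution $\hat P$ with

$$\operatorname{Ker}R_{\hat P}\subseteq\operatorname{Ker}B\cap\operatorname{Ker}D, \tag{K}$$

and use it to reduce the indefinite problem to a semidefinite one. Condition (K) permits a cost-free input only if that input has no effect.

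Other work on singular weights takes different directions. The papers [8,9] characterize optimal feedback through the solvability of the Riccati equations, and [13] treats the deterministic case. The papers [10,11] deal with irregular problems by further layers of optimization or by compensating measures. In [12], a singular weight is allowed when $D'D$ and the state weight are positive definite. To our knowledge, it has not been determined how far (K) can be weakened without restricting the other coefficients.

The contributions of this paper are as follows. First, for any number $d$ of Brownian motions, we prove convergence and stabilization results with the span condition in place of (K) (Theorems 1–3). Second, we show that no weaker condition on $(B,D_1,\dots,D_d,R_{\hat P})$ will do: every violating choice extends to a problem in which neither Riccati equation has a solution (Theorem 4). Third, for $d=1$ we show that finite-horizon optimal controls require strictly more, and we identify exactly what (Theorem 5).

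For $d=1$ the span condition says that $B=\theta D$ on $\operatorname{Ker}R_{\hat P}$ for some scalar $\theta$, which is the market-price-of-risk relation of mathematical finance. For $d\ge2$ it says that, on this kernel, $B$ lies in the reflexive closure [14] of the span of the $D_i$. No constant $\theta$ need exist, and the Riccati vector field can be unbounded near $\hat P$. We overcome this with a subsolution whose scaling is borrowed from high-gain observers [15]. We also use the shift by $\hat P$ from [7], output-nulling subspaces [16], and facial reduction [17].

Section 2 collects preliminaries and Section 3 contains the results. Section 4 gives an example, and Section 5 concludes.

## 2 Preliminaries

A prime denotes transposition and $\dagger$ the Moore–Penrose inverse. For a symmetric $(n+m)\times(n+m)$ matrix $M$, we write $M[x,u]$ for its quadratic form. Consider

$$dx=f\,dt+\sum_{i=1}^d g_i\,dw_i,\qquad f=Ax+Bu,\quad g_i=C_ix+D_iu,\quad x(0)=x_0. \tag{1}$$

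Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and the $w_i$ are independent Brownian motions. Controls are adapted and square integrable. For $d=1$ we omit the index $i$. With symmetric $Q,R,\hat P$, the costs are

$$J=E\int_0^\infty(x'Qx+u'Ru)\,dt,\qquad J_T=E\Big[\int_0^T(x'Qx+u'Ru)\,dt+x(T)'\hat Px(T)\Big].$$

A gain $K$ is *stabilizing* if (1) with $u=Kx$ is mean-square stable. Its cost is then $J=x_0'P_Kx_0$ for a symmetric matrix $P_K$.

**Problem 1.** Find a stabilizing gain that minimizes $J$ for every $x_0$.

For symmetric $P$, put

$$M(P)=\begin{bmatrix}Q_P&L_P\\L_P'&R_P\end{bmatrix}=\begin{bmatrix}Q+A'P+PA+\sum C_i'PC_i&PB+\sum C_i'PD_i\\ B'P+\sum D_i'PC_i&R+\sum D_i'PD_i\end{bmatrix},$$

and let $\mathcal F=\{P:M(P)\ge0\}$. Then $M(P+W)=M(P)+\mathcal L(W)$, where

$$\mathcal L(W)[x,u]=2x'Wf+\sum g_i'Wg_i,\qquad \mathcal L(W)\binom xu=\binom{Wf+A'Wx+\sum C_i'Wg_i}{B'Wx+\sum D_i'Wg_i}. \tag{2}$$

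Call $P$ *regular* if $R_P\ge0$ and $\operatorname{Ker}R_P\subseteq\operatorname{Ker}L_P$. For regular $P$, set $\mathcal R(P)=Q_P-L_PR_P^\dagger L_P'$ and $F_P=-R_P^\dagger L_P'$. Then

$$M(P)[x,u]=x'\mathcal R(P)x+(u-F_Px)'R_P(u-F_Px). \tag{3}$$

Thus $P\in\mathcal F$ if and only if $P$ is regular and $\mathcal R(P)\ge0$.

The GARE asks for a regular $P$ with $\mathcal R(P)=0$. In the time-to-go variable $s=T-t$, the GDRE is

$$\dot P(s)=\mathcal R(P(s)),\quad P(s)\text{ regular}\quad(s>0),\qquad P(0)=\hat P. \tag{4}$$

Solutions are required to be continuous for $s\ge0$ and $C^1$ for $s>0$.

We use two consequences of Itô's formula. For stabilizing $K$,

$$x_0'(P_K-P)x_0=E\int_0^\infty M(P)[x,Kx]\,dt, \tag{5}$$

so $P\le P_K$ for every $P\in\mathcal F$. Next, let $\tilde P$ be continuous on $[0,T]$ and $C^1$ on $(0,T]$, with $\tilde P(0)=\hat P$. Then

$$J_T=x_0'\tilde P(T)x_0+E\int_0^T\Big\{M(\tilde P(T-t))[x,u]-x'\dot{\tilde P}(T-t)x\Big\}dt \tag{6}$$

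whenever the integrand is nonnegative. To see this, integrate up to $T-\delta$ and let $\delta\downarrow0$.

**Lemma 1.** *Let $\hat P\in\mathcal F$. Then $\inf J_s=x_0'P(s;\hat P)x_0$ for a matrix $P(s;\hat P)\in\mathcal F$ that is nondecreasing and locally Lipschitz in $s\ge0$. Moreover, $P(s+r;\hat P)=P(r;P(s;\hat P))$.*

*Proof.* Replace $R$ by $R+\varepsilon I$. The GDRE then has a smooth local solution $P^\varepsilon$, which is the value matrix by (3) and (6). Formula (6) with $\tilde P\equiv\hat P$ writes the cost as $x_0'\hat Px_0$ plus the integral of a nonnegative function. Hence $P^\varepsilon$ is nondecreasing and lies between $\hat P$ and the cost matrix of $u=0$. It therefore exists for all $s$.

From $0\le\dot P^\varepsilon\le Q_{P^\varepsilon}$ we obtain $M(P^\varepsilon)+\operatorname{diag}(0,\varepsilon I)\ge0$, as well as local Lipschitz bounds independent of $\varepsilon$. Also, $P^\varepsilon(s+r)$ is the regularized value with horizon $r$ and terminal weight $P^\varepsilon(s)$. All these costs decrease as $\varepsilon\downarrow0$. Exchanging the infima over $\varepsilon$ and $u$ proves the assertions. ∎

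For a gain $K$, write $A_K=A+BK$ and $C_{iK}=C_i+D_iK$. The *abscissa* of the closed loop is the largest real part of an eigenvalue of

$$\mathcal A_K(X)=A_KX+XA_K'+\sum C_{iK}XC_{iK}'.$$

It is the exponential growth rate of second moments, and $K$ is stabilizing exactly when it is negative. It is itself an eigenvalue, with a nonzero eigenmatrix $X\ge0$ [18]. A subspace is *invariant* if $A_K$ and all $C_{iK}$ preserve it. By variation of constants, the abscissa is the larger of the abscissas on an invariant subspace and on the corresponding quotient.

**Lemma 2.** *If $X\ge0$ and $\mathcal A_K(X)\le\beta X$, then $\operatorname{Im}X$ is invariant, and the abscissa on it is at most $\beta$.*

*Proof.* For $a\in\operatorname{Ker}X$ we have $0\ge a'(\mathcal A_K(X)-\beta X)a=\sum|X^{1/2}C_{iK}'a|^2$. Thus $C_{iK}'a\in\operatorname{Ker}X$ and $(\mathcal A_K(X)-\beta X)a=0$, which gives $XA_K'a=0$. Finally, $e^{t\mathcal A_K}X\le e^{\beta t}X$, and $X$ is positive definite on its range. ∎

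Given $M\ge0$, call a subspace $V$ *$M$-null* if for each $x\in V$ there is a $u$ with $M\binom xu=0$ and $f,g_1,\dots,g_d\in V$. One can choose $u=Kx$ on $V$, and such a $K$ is called a *friend* of $V$. Sums of $M$-null subspaces are $M$-null. We denote the largest $M(\hat P)$-null subspace by $V^*$.

## 3 Main results

**Definition 1.** The *span condition* holds at $\hat P\in\mathcal F$ if

$$Bu\in\operatorname{span}\{D_1u,\dots,D_du\}\qquad\text{for every }u\in\operatorname{Ker}R_{\hat P}. \tag{S}$$

**Remark 1.** Write $N=\operatorname{Ker}R_{\hat P}$.

(a) Condition (S) passes to every $P\in\mathcal F$ with $P\ge\hat P$, because $\operatorname{Ker}R_P\subseteq N$.

(b) Under (S), for every $h\in\mathbb R^n$ there are numbers $\theta_i(h)$ with $h'Bu=\sum\theta_i(h)h'D_iu$ on $N$. Indeed, the functional $h'B$ vanishes wherever all the functionals $h'D_i$ vanish on $N$.

(c) For $d=1$, (S) is equivalent to $N\subseteq\operatorname{Ker}(B-\theta D)$ for some scalar $\theta$. Under (S), the map $Du\mapsto Bu$ is well defined and linear on $DN$. Every nonzero vector is an eigenvector of this map, so it is a scalar.

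The next lemma is the main estimate. It says that, under (S), cost-free inputs cannot remove a cost instantaneously.

**Lemma 3.** *Let (S) hold at $P_0\in\mathcal F$, and let $0\ne h\in\operatorname{Im}\mathcal R(P_0)$. There is $c>0$ such that $P(s;P_0)\ge P_0+c\,s\,hh'$ for all small $s>0$.*

*Proof.* Put $N=\operatorname{Ker}R_{P_0}$ and $F=F_{P_0}$. Write $u=Fx+v+u_N$ with $v\in N^\perp$ and $u_N\in N$. By (3), for some $\mu>0$,

$$M(P_0)[x,u]\ge\mu\big((h'x)^2+|v|^2\big). \tag{7}$$

Using Remark 1(b), define

$$h_1=h,\qquad h_{j+1}=\Big(A_F-\sum_i\theta_i(h_j)C_{iF}\Big)'h_j.$$

Let $k$ be the first index for which $h_{k+1}\in\operatorname{span}\{h_1,\dots,h_k\}$. Eliminating $u_N$ gives

$$h_j'f=h_{j+1}'x+\sum_i\theta_i(h_j)h_j'g_i+h_j'\Big(B-\sum_i\theta_i(h_j)D_i\Big)v.$$

If $H$ has rows $h_1',\dots,h_k'$, these equations take the form

$$Hf=(U+e_ka')Hx+\sum_i\Theta_iHg_i+\Gamma v. \tag{8}$$

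Here $U$ is the upper shift matrix, $a$ and $\Gamma$ are constant, and the $\Theta_i$ are **diagonal**.

The matrix $W_0=\mu\int_0^\infty e^{-t}e^{U't}e_1e_1'e^{Ut}dt$ is positive definite and satisfies

$$U'W_0+W_0U+\mu e_1e_1'=W_0. \tag{9}$$

For $0<\tau\le1$, put

$$\Delta=\operatorname{diag}(1,\tau,\dots,\tau^{k-1}),\quad W_\tau=\tau H'\Delta W_0\Delta H,\quad \eta=\Delta Hx,\quad \sigma_i=\Delta Hg_i.$$

We have $\Delta U\Delta^{-1}=\tau^{-1}U$. The matrices $\Delta e_ka'\Delta^{-1}$ and $\Delta\Gamma$ stay bounded, and $\Delta$ commutes with each $\Theta_i$. Hence (7)–(9) give a constant $\kappa$, independent of $\tau$, such that

$$M(P_0+W_\tau)[x,u]\ge\eta'W_0\eta+\mu|v|^2-\kappa\tau|\eta|(|\eta|+|v|)+\tau\sum_i\big(2\eta'W_0\Theta_i\sigma_i+\sigma_i'W_0\sigma_i\big).$$

Each term of the last sum is at least $-\eta'\Theta_iW_0\Theta_i\eta$. For small $\tau$, therefore,

$$M(P_0+W_\tau)[x,u]\ge\tfrac12\eta'W_0\eta\qquad\text{for all }x,u.$$

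With $\Lambda=\operatorname{diag}(0,\dots,k-1)$, we also have

$$x'(\partial_\tau W_\tau)x=\eta'(W_0+\Lambda W_0+W_0\Lambda)\eta\le\kappa_1\eta'W_0\eta$$

for some $\kappa_1>0$. Thus $\tilde P(s)=P_0+W_{s/(2\kappa_1)}$ makes the integrand of (6) nonnegative for small horizons, and so $P(s;P_0)\ge\tilde P(s)$. Finally, $x'W_\tau x\ge\tau\lambda_{\min}(W_0)(h'x)^2$. ∎

**Theorem 1.** *Let (S) hold at $\hat P\in\mathcal F$, and put $P(s)=P(s;\hat P)$.*

1. *$P(s)$ solves the GDRE (4), and $\operatorname{Ker}(P(s)-\hat P)=V^*$ for every $s>0$.*
2. *Suppose that (1) is mean-square stabilizable, or that the GARE has a solution above $\hat P$. Then $P(s)$ increases to a GARE solution $P_\infty$, which is the least GARE solution above $\hat P$.*

*Proof.* *Step 1: the kernel is constant.* Put $Z(s)=P(s)-\hat P\ge0$. The kernels of $Z(s)$ are nested, so they equal a fixed subspace $V$ on some interval $(0,s_1)$. Fix $s_0$ in this interval, and write $P_0=P(s_0)$ and $Z=Z(s_0)$.

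For $0\ne h\in\operatorname{Im}\mathcal R(P_0)$, Lemmas 1 and 3 give $Z(s_0+s)\ge Z+cs\,hh'$ for small $s$. Hence $h\perp V$, and so $\mathcal R(P_0)V=0$.

Take $x\in V$ and $u=F_{P_0}x$. By (2) and (3),

$$0=M(P_0)[x,u]=M(\hat P)[x,u]+\sum g_i'Zg_i.$$

It follows that $g_i\in V$ and that both $M(\hat P)$ and $M(P_0)$ annihilate $\binom xu$. Therefore $\mathcal L(Z)\binom xu=0$, whose first component reads $Zf=0$. This shows that $V$ is $M(\hat P)$-null.

Conversely, a friend of $V^*$ has cost $x_0'\hat Px_0$ from any $x_0\in V^*$, on any horizon. Thus $V^*\subseteq\operatorname{Ker}Z(s)\subseteq V\subseteq V^*$ for all $s>0$.

*Step 2: the equation.* The set

$$\mathcal C=\{\hat P+Z:\ Z\ge0,\ \operatorname{Ker}Z=V^*\}$$

is open in the affine space $\hat P+\{Z=Z':ZV^*=0\}$. For $P\in\mathcal C$, we have $R_P\ge0$ and

$$\operatorname{Ker}R_P=\{u\in\operatorname{Ker}R_{\hat P}:D_iu\in V^*\text{ for all }i\},$$

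which does not depend on $P$. For $u$ in this kernel, (S) gives $Bu\in V^*$, and hence $L_Pu=0$. Thus every $P\in\mathcal C$ is regular, and $\mathcal R(P)$ and $F_P$ are smooth on $\mathcal C$.

If $K^0$ is a friend of $V^*$, then (2) gives

$$M(P)\binom{x}{K^0x}=0\qquad(P\in\mathcal C,\ x\in V^*). \tag{10}$$

This implies $\mathcal R(P)V^*=0$, so the vector field $\mathcal R$ is tangent to $\mathcal C$.

For any $s_0>0$, the equation $\dot{\tilde P}=\mathcal R(\tilde P)$ with $\tilde P(0)=P(s_0)$ therefore has a local solution in $\mathcal C$. Its gain is continuous, so (3), (6) and Lemma 1 identify it with $P(s_0+\cdot)$. The locally Lipschitz function $P$ thus has the continuous right derivative $\mathcal R(P)$ on $(0,\infty)$. This proves part 1.

*Step 3: the limit.* For stabilizing $K$, we have $P(s)\le P_K$ by (5). For a GARE solution $\tilde P\ge\hat P$, the control $u=F_{\tilde P}x$ shows that $P(s)\le\tilde P$. In either case $P(s)$ increases to a limit $P_\infty$, which lies in $\mathcal C$ by Step 1. Since $\dot P(s)\to\mathcal R(P_\infty)$, we have $\mathcal R(P_\infty)=0$. The bound $P(s)\le\tilde P$ proves minimality. ∎

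**Assumption 1.** Some friend $K^0$ of $V^*$ makes the closed loop restricted to $V^*$ mean-square stable.

If (K) holds and $L_{\hat P}=0$, this is exact detectability of $(A,C,Q_{\hat P}^{1/2})$, the assumption used in [7].

**Theorem 2.** *Let (S) hold at $\hat P\in\mathcal F$, and let Assumption 1 hold. Then (1) is mean-square stabilizable if and only if the GARE has a solution above $\hat P$. In that case this solution is unique, equals $P_\infty$, and is the greatest element of $\mathcal F$. Problem 1 is solved by*

$$K=K^0\text{ on }V^*,\qquad K=F_{P_\infty}\text{ on }(V^*)^\perp,$$

*and $P_K=P_\infty$.*

*Proof.* Either hypothesis gives $P_\infty\in\mathcal C$ by Theorem 1. By (3) and (10), $M(P_\infty)\binom IK=0$. Put $Z=P_\infty-\hat P$ and $\Phi=\binom IK'M(\hat P)\binom IK\ge0$. Then

$$A_K'Z+ZA_K+\sum C_{iK}'ZC_{iK}+\Phi=0.$$

Suppose that the abscissa $\alpha$ is nonnegative, and let $X\ge0$ be a nonzero eigenmatrix for it. Taking traces against $X$ gives $\alpha\operatorname{tr}(ZX)+\operatorname{tr}(\Phi X)=0$, so $\Phi X=0$. By Lemma 2, $\operatorname{Im}X$ is $M(\hat P)$-null, and hence lies in $V^*$. This contradicts Assumption 1.

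Thus $K$ is stabilizing, and (5) gives $P_K=P_\infty$. Again by (5), $P_\infty$ dominates $\mathcal F$ and lies below the cost matrix of every stabilizing gain. All GARE solutions belong to $\mathcal F$, so uniqueness follows from the minimality in Theorem 1. ∎

**Remark 2.** These statements differ from Theorems 1 and 2 of [7] even under (K), and the differences are needed. Take scalar data $A=B=R=1$ and $C=D=0$. For $Q=0$ and $\hat P=0$, the GDRE solution stays at $0$, while the maximal GARE solution is $2$. For $Q=-1$, we have $\mathcal F=\{1\}$ and $Q_{\hat P}=1$, so exact detectability holds. Yet the Riccati gain $-1$ is not stabilizing.

Without Assumption 1, Problem 1 may have no solution, but high gain is still unnecessary.

**Theorem 3.** *Let (S) hold at $\hat P\in\mathcal F$, and let (1) be mean-square stabilizable. Then $\mathcal F$ has a greatest element $\bar P$, which solves the GARE. There are stabilizing gains $K_\varepsilon$ that converge to a finite limit as $\varepsilon\downarrow0$ and satisfy $P_{K_\varepsilon}\to\bar P$.*

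*Proof.* Theorem 2 applies to the weights $Q+\varepsilon I$ and $R+\varepsilon I$, for which the LMI is strict at $\hat P$. The resulting greatest solutions decrease to a greatest element $\bar P$ of $\mathcal F$. Write $M=M(\bar P)$. By Remark 1(a), (S) holds at $\bar P$.

*Step 1: a gain $K_*$ with $M\binom I{K_*}=0$ and nonpositive abscissa.* Choose an $M$-null subspace $V$ of largest dimension among those having a friend $K$ with nonpositive abscissa on $V$. We allow $V=0$. Suppose that $V\ne\mathbb R^n$, and let bars denote images in $\mathbb R^n/V$.

Put

$$\mathcal I=\{(x,u)\in\operatorname{Ker}M:\ \bar x=0,\ \bar g_i=0\text{ for all }i\}.$$

Then $\bar f=0$ on $\mathcal I$. Indeed, subtracting $(x,Kx)$ reduces this assertion to (S) at $\bar P$. Let $\mathcal U$ be the orthogonal complement of $\mathcal I$ in $\operatorname{Ker}M$. For $p=(x,u)$, define

$$\gamma(p)=\bar x\bar f'+\bar f\bar x'+\sum\bar g_i\bar g_i'.$$

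Suppose that the convex hull of $\{\gamma(p):p\in\mathcal U,\ |p|=1\}$ contains no negative semidefinite matrix. Separation then gives a nonzero $Z\ge0$ with $ZV=0$ such that $\mathcal L(Z)$ is positive definite on $\mathcal U$. If $\mathcal U=0$, any nonzero $Z\ge0$ with $ZV=0$ will do. Both $M$ and $\mathcal L(Z)$ annihilate $\mathcal I$. Hence $M+t\mathcal L(Z)\ge0$ for small $t>0$, contradicting the maximality of $\bar P$.

There are therefore $p_l=(x_l,u_l)\in\mathcal U$, not all zero, with $\sum_l\gamma(p_l)\le0$. An orthogonal recombination of the $p_l$ preserves this sum. We may thus assume that $\bar x_1,\dots,\bar x_r$ are independent and that $\bar x_l=0$ for $l>r$. If $r=0$, the inequality would force every $p_l$ into $\mathcal I\cap\mathcal U=0$. So $r\ge1$. The terms with $l>r$ are positive semidefinite and can be dropped.

Keep $K$ on $V$, and redefine it elsewhere so that $Kx_l=u_l$ for $l\le r$. On the quotient, $X=\sum_{l\le r}\bar x_l\bar x_l'$ satisfies $\mathcal A_K(X)\le0$. By Lemma 2, $V+\operatorname{span}\{x_1,\dots,x_r\}$ is a larger $M$-null subspace with nonpositive abscissa. This contradiction proves the claim of Step 1. By (3), $\bar P$ solves the GARE.

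*Step 2: approximation.* Replace $A,C_i$ by $A_{K_*},C_{iK_*}$, and apply Theorem 2 with weights $\varepsilon I$ and $I$. We obtain solutions $Y_\varepsilon\ge0$ and stabilizing gains $G_\varepsilon$. The $Y_\varepsilon$ decrease to some $Y\ge0$ with

$$\Psi=\operatorname{diag}(0,I)+\mathcal L(Y)\ge0.$$

We claim that $Y=0$. Let $V$ be the largest subspace of $\operatorname{Ker}Y$ that is invariant for the zero gain, and suppose that $V\ne\mathbb R^n$. Both $Y$ and the state block $\Psi_{11}$ descend to the quotient. There we choose a nonzero eigenmatrix $X\ge0$ with eigenvalue $\alpha\le0$. Then

$$\operatorname{tr}(\Psi_{11}X)=\alpha\operatorname{tr}(YX)\le0.$$

Hence $\Psi_{11}$ vanishes on the preimage $V_1\supsetneq V$ of $\operatorname{Im}X$, which is invariant by Lemma 2. Since $\Psi\ge0$, we get $\mathcal L(Y)\binom x0=0$ for $x\in V_1$.

Let $x(t)$ be an uncontrolled trajectory in $V_1$, and let $\xi(t)$ be any trajectory under a stabilizing gain. By Itô's formula, $E[\xi(t)'Yx(t)]$ is constant. It tends to zero, because $\xi$ decays exponentially in mean square and $x$ grows subexponentially. Thus $YV_1=0$, a contradiction.

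Since $Y_\varepsilon\to0$, the gain formula gives $G_\varepsilon\to0$. For $K_\varepsilon=K_*+G_\varepsilon$ in the original system, (5) gives

$$0\le x_0'(P_{K_\varepsilon}-\bar P)x_0=E\int_0^\infty(G_\varepsilon x)'R_{\bar P}G_\varepsilon x\,dt\le\|R_{\bar P}\|\,x_0'Y_\varepsilon x_0\to0.\qquad∎$$

We now show that (S) cannot be weakened for any choice of the input matrices.

**Theorem 4.** *Let $B,D_1,\dots,D_d$ and $R\ge0$ be given. Suppose that $Bu_0\notin\operatorname{span}\{D_iu_0\}$ for some $u_0\in\operatorname{Ker}R$. Put $b=Bu_0$, and choose $h$ with $h'b=1$ and $h'D_iu_0=0$ for all $i$. Take*

$$A=-I,\qquad C_i=0,\qquad Q=hh',\qquad\hat P=0.$$

*Then $\hat P\in\mathcal F$, $R_{\hat P}=R$, the uncontrolled system is stable, and Assumption 1 holds. Nevertheless:*

1. *the GARE has no solution, and the GDRE has no solution on any interval $[0,r]$ with $r>0$;*
2. *for $x_0=b$, neither $J$ nor any $J_T$ attains its infimum;*
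3. *every minimizing sequence of stabilizing gains for $x_0=b$ is unbounded.*

*Proof.* Here $V^*=h^\perp$, and $K^0=0$ verifies Assumption 1.

Use $K=-k\,u_0h'$ with $k>0$. Then $y=h'x$ satisfies $\dot y=-(1+k)y$. The input decays exponentially, so $K$ is stabilizing, with

$$P_K=\frac{hh'}{2+2k}.$$

Letting $k\to\infty$ shows that all the infima are zero and that every element of $\mathcal F$ is negative semidefinite.

From $x_0=b$, every control has positive cost, because $y$ is continuous and $y(0)=1$. This proves part 2. A bounded minimizing sequence of gains would have a limit point with zero cost on $[0,1]$, which proves part 3.

Now let $P\le0$ be regular. Then

$$0\le u_0'R_Pu_0=\sum(D_iu_0)'P(D_iu_0)\le0.$$

Hence $R_Pu_0=0$, and regularity gives $L_Pu_0=Pb=0$. It follows that $L_P'b=B'Pb=0$, so

$$Pb=0,\qquad b'\mathcal R(P)b=1. \tag{11}$$

A GARE solution lies in $\mathcal F$, so it is negative semidefinite and contradicts (11). A GDRE solution satisfies $P(s)\le0$ by (6). By (11), $b'P(s)b$ would then vanish identically and have derivative $1$. ∎

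The gain in Theorem 1 may blow up at the terminal time. For one Brownian motion, the next theorem determines when finite-horizon optimal controls are guaranteed to exist.

**Theorem 5.** *Let $d=1$. Fix $B,D$ and $R_0\ge0$, and put $N=\operatorname{Ker}R_0$. Consider the alternatives*

- *(a) $N\subseteq\operatorname{Ker}B\cap\operatorname{Ker}D$;*
- *(b) $DN=\mathbb R^n$, and $N\subseteq\operatorname{Ker}(B-\theta D)$ for some $\theta$.*

*If (a) or (b) holds, then $J_T$ attains its infimum for all $T$ and $x_0$, in every problem with $\hat P\in\mathcal F$ and $R_{\hat P}=R_0$.*

*If neither holds, there is a problem with $R=R_0$, $Q\ge0$, $\hat P=0$ and a mean-square stable uncontrolled system in which, for every $T>0$, some $x_0$ has no optimal control.*

*Proof.* Write $u=v+u_N$ with $v\in N^\perp$ and $u_N\in N$. Whenever (S) holds, Theorem 1 and (6) show that a control is optimal exactly when

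$$u(t)\text{ minimizes }M(P(T-t))[x(t),\cdot\,]\quad\text{for almost every }t,\text{ almost surely.} \tag{12}$$

*Sufficiency.* Under (a), we have $R_{P(s)}\ge R_0$ and $\operatorname{Ker}R_{P(s)}=N$. Hence $F_{P(s)}$ is bounded on $[0,T]$.

Under (b), $u_N$ can give the diffusion $g$ any value. With $Z=P(s)-\hat P$,

$$M(P(s))[x,u]=M(\hat P)[x,v]+2x'Z\big((A-\theta C)x+(B-\theta D)v\big)+2\theta x'Zg+g'Zg.$$

This is minimized by $g=-\theta x$ and $v=-R_0^\dagger\big(L_{\hat P}'+(B-\theta D)'Z\big)x$. A fixed right inverse of $D|_N$ turns these choices into a bounded gain. In both cases the resulting feedback is admissible and satisfies (12).

*Necessity.* By Theorem 4 we may assume (S), so that $B=\theta D$ on $N$. Since (a) and (b) fail, $0\ne DN\ne\mathbb R^n$. Choose unit vectors $e\in DN$ and $h\perp DN$. Set

$$A=-\lambda I+he',\qquad C=(1-\theta)hh',\qquad Q=hh',$$

with $\lambda$ large enough for mean-square stability. For $y=h'x$, $z=e'x$ and $\sigma=e'Du$,

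$$\begin{aligned}dy&=(z-\lambda y+b_1v)\,dt+((1-\theta)y+d_1v)\,dw,\\ dz&=(-\lambda z+\theta\sigma+b_2v)\,dt+\sigma\,dw.\end{aligned} \tag{13}$$

Here $b_1,b_2,d_1$ are constant row vectors. The controls $v$ and $\sigma$ can be chosen independently, and the running cost is $y^2+v'R_0v$. Thus $P(s)$ is a quadratic form in $\xi=(y,z)$, whose matrix we denote by $Z=(Z_{ij})$.

Put $|\xi|_s^2=y^2+s^2z^2$. For $s\le1$, the zero control gives $0\le\xi'Z(s)\xi\le\kappa s|\xi|_s^2$. In $M(P(s))[x,u]$, the variable $\sigma$ occurs only through the form $Z$ evaluated at $(y+d_1v,\ \sigma+\theta z)$. Its minimum over $\sigma$ lies between $0$ and $Z_{11}(y+d_1v)^2$, and a minimizer satisfies

$$Z_{22}(\sigma+\theta z)+Z_{12}(y+d_1v)=0. \tag{14}$$

After this minimization, $M(P(s))[x,u]$ becomes

$$y^2+2z(Z_{11}y+Z_{12}z)+v'R_0v+\rho_s(\xi,v),$$

where $\rho_s$ is a quadratic form with $|\rho_s|\le\kappa' s(|\xi|_s^2+|v|^2)$. For small $s$, the minimizing $v$ is therefore $O(s)|\xi|_s$, and the GDRE yields

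$$\dot Z_{11}=1+O(s),\qquad\dot Z_{12}=Z_{11}+O(s^2),\qquad\dot Z_{22}=2Z_{12}+O(s^3).$$

Hence $Z_{12}=s^2/2+O(s^3)$ and $Z_{22}=s^3/3+O(s^4)$. By monotonicity, $Z_{22}>0$ for all $s>0$. The minimizer $(v,\sigma)$ is thus unique and linear in $\xi$, with coefficients continuous in $s>0$. By (14), as $s\downarrow0$,

$$\sigma=-\frac{3y}{2s}+O(|y|+|z|),\qquad |s\sigma|+|v|=O(|\xi|_s). \tag{15}$$

Suppose that optimal controls exist for both $x_0=h$ and $x_0=e$. By (12), their projections $\xi$ solve the same linear closed-loop equation on $[0,T)$. Square integrability and (15) give $E\int_0^Ty^2(T-t)^{-2}dt<\infty$. So $y(T)=0$ almost surely for both trajectories.

These two trajectories form a fundamental matrix, which is invertible at every $t_0<T$. The closed-loop solution with $\xi(t_0)=(1,0)$ is therefore a random linear combination of them. Consequently it satisfies

$$y(t)+(T-t)z(t)\to0\quad\text{almost surely as }t\uparrow T. \tag{16}$$

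For this solution, put $s=T-t$ and $\zeta=(y+sz,\ sz)$. For $t_0$ near $T$, (13) and (15) give

$$d\zeta_1=O(|\zeta|)\,dt+O(|\zeta|)\,dw,\qquad d\zeta_2=\big(-\zeta_2/s+O(|\zeta|)\big)dt+O(|\zeta|)\,dw.$$

The singular term has a favorable sign, so Gronwall's inequality bounds $E|\zeta|^2$ uniformly in $t$ and $t_0$. Hence $E|\zeta_1(t)-1|^2\le\kappa''(T-t_0)$. By (16) and Fatou's lemma, $1\le\kappa''(T-t_0)$. This is false for $t_0$ sufficiently close to $T$. ∎

For $d=1$, Remark 1(c) reduces the test of (S) to a linear system in $\theta$. With many Brownian motions, the test is hard.

**Corollary 1.** *For integer data with $n,m,d$ part of the input, deciding whether (S) fails is complete for the existential theory of the reals, even if $R_{\hat P}=0$. In particular, checking (S) is coNP-hard.*

*Proof.* Failure means that the equations $R_{\hat P}u=0$, $h'D_iu=0$ and $h'Bu=1$ have a real solution. For hardness, we use the completeness of real solvability for systems of quadratic equations [19]. Write such a system as $\binom1\xi'G_j\binom1\xi=0$. Take $B=e_1e_1'$, and let the $D_i$ be all the $G_j$ together with all the matrices $e_ae_b'-e_be_a'$. The equations involving these last matrices force $h$ and $u$ to be parallel, and $h'Bu=1$ forces $h_1u_1\ne0$. Thus (S) fails exactly when the quadratic system has a real solution. ∎

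## 4 An example

Take $n=m=d=2$, $C_1=C_2=0$, and

$$A=\begin{bmatrix}0&0\\0&-\frac12\end{bmatrix},\quad B=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad D_1=I,\quad D_2=\begin{bmatrix}0&1\\0&0\end{bmatrix},$$

$$Q=\operatorname{diag}(0,2),\qquad R=\operatorname{diag}(0,-1),\qquad\hat P=\operatorname{diag}(0,1).$$

Then $Q_{\hat P}=\operatorname{diag}(0,1)$, $L_{\hat P}=0$ and $R_{\hat P}=0$. If $u_2\ne0$, the vectors $D_1u$ and $D_2u$ span $\mathbb R^2$. If $u_2=0$, then $Bu=D_1u$. Thus (S) holds, although $B$ is not a linear combination of $D_1$ and $D_2$.

The Riccati vector field is unbounded near $\hat P$. For $h=(\varepsilon^3,\varepsilon)'$, minimizing over $u$ gives

$$e_2'\mathcal R(\hat P+hh')e_2=1-2\varepsilon^2-\varepsilon^{-2}.$$

Nevertheless, the GDRE has the solution $P(s)=\operatorname{diag}(0,2-e^{-s})$, which converges to $\bar P=\operatorname{diag}(0,2)$. Here $V^*=\mathbb Re_1$, and Assumption 1 holds with $K^0=\operatorname{diag}(-1,0)$. By Theorem 2 this gain solves Problem 1. The pseudo-inverse gain $F_{\bar P}=0$ is not stabilizing.

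Finally, every $P\in\mathcal F$ satisfies $0\le e_1'R_Pe_1\le e_1'R_{\bar P}e_1=0$, while $Be_1\ne0$. So no LMI solution satisfies the kernel condition of [7].

## 5 Conclusions

Among conditions involving only the input matrices and the shifted control weight, the span condition is the weakest that guarantees Riccati solvability and convergence for stabilizable Itô systems with a feasible LMI. It is also the weakest that guarantees bounded near-optimal stabilizing gains. A particular problem that violates it may still be solvable, because its other coefficients can help.

For one Brownian motion, finite-horizon optimal controls are guaranteed only under the original kernel condition, or when cost-free inputs satisfy the span condition and can assign the entire diffusion. We have not determined the corresponding finite-horizon condition for several Brownian motions.
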